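# Fast Convergence of a Q Method for Second-Order Cone Programming without Nondegeneracy or Strict Complementarity

Claude

*Autonomous unpublished manuscript*

**Key words:** Second-order cone programming, Q method, Interior point methods, Quadratic convergence, Jordan algebra

**Abstract**

We modify the Q method of Alizadeh and Xia so that eigenvalues and Jordan frames are updated together by one matrix exponential. We assume only independent equality constraints and a primal-dual optimal solution with zero gap. The resulting predictor-corrector method converges from an infeasible start, and it does so Q-superlinearly using first-order directions alone. With an added extrapolation step it converges Q-quadratically. Each late iteration then needs one Cholesky factorization and a number of solves bounded in terms of the number of cones. The rates are asymptotic and hold in exact arithmetic.

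## 1 Introduction

We consider the second-order cone program (SOCP)

$$\min\ c^Tx\quad\text{s.t.}\quad Ax=b,\quad x=(x_1,\dots,x_n)\in\mathcal Q. \tag{1}$$

Here $\mathcal Q$ is a product of $n$ cones of the form $\{(x_0,\bar x):x_0\ge\|\bar x\|\}$, each of dimension at least two. The Q method keeps the primal and dual iterates in a common Jordan frame and applies Newton's method to that frame and to the eigenvalues.

The method was introduced for semidefinite programming (SDP) in [2]. In [3] it is carried over to SOCP. Theorem 1 of that paper states global convergence for small steps, and Q-order two when the optimum is primal nondegenerate, dual nondegenerate and strictly complementary. In [17] a fuller account is given, and in [4] the method is extended to symmetric cones. In all three the local theory rests on a nonsingular Jacobian at the optimum.

More is known for other methods. In [9] quadratic convergence is obtained for SDP under strict complementarity alone, and in [11] for SOCP under nondegeneracy alone. In [12] it is shown that the usual first-order methods for linear complementarity problems are not superlinear without strict complementarity. Higher derivatives overcome this in [16]. Finally, the recent paper [10] gives a superlinear higher-order method for SDP without strict complementarity. It requires strict feasibility, a uniform regularity condition on the predictor, and as input an exponent $\rho$ that makes the weighted central paths analytic. It uses at least $\rho$ derivatives.

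In this paper we remove all three regularity hypotheses of [3, Theorem 1]. We need neither strict feasibility nor distinct eigenvalues. We keep the Newton system of the Q method, but change the update and use several Newton systems per iteration. Given a direction $\Delta x$, we solve $g\circ x=\Delta x$ and move to $\exp(T\operatorname{Arw}(g))x$. This curve follows the central path so closely that the first-order predictor is already superlinear, with no knowledge of $\rho$. Extrapolating $g$ raises the order to two.

Several tools are borrowed. Maintaining $x\circ z=\mu\mathbf e$ by cone automorphisms, and the orthogonality argument of Lemma 1(a), follow Permenter [14], whose update is geodesic and differs from ours. Proposition 2 is a standard argument for infeasible methods, which go back to work such as [8]. Analyticity of the central path in a fractional power is studied in [5], and our rescaling argument is of the kind used in [6, 15]. Extrapolation in a fractional power is the idea of the power series endgame [13].

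## 2 Algebraic and duality properties

### 2.1 Algebraic notions

We refer to [1, 7] for background. All operations act blockwise. In one block,
$$x\circ z=\operatorname{Arw}(x)z=(x^Tz,\ x_0\bar z+z_0\bar x),$$
and the identity is $\mathbf e=(1,0)$. Each $x$ equals $\lambda_1f_1+\lambda_2f_2$ for a Jordan frame $f_{1,2}=\frac12(1,\pm v)$ with $\|v\|=1$.

Given a frame, write any vector as $g=g_1f_1+g_2f_2+g^\perp$, with $g^\perp$ orthogonal to $f_1$ and $f_2$. Then

$$(g\circ h)_j=g_jh_j+(g^\perp)^Th^\perp,\qquad (g\circ h)^\perp=\tfrac{g_1+g_2}2h^\perp+\tfrac{h_1+h_2}2g^\perp. \tag{2}$$

Put $\langle g,h\rangle=2g^Th$ and $|g|=\sqrt2\|g\|$, so that $|g|^2$ is the sum of the squared eigenvalues. For $g\in\mathcal Q$ we have $|g|\le\langle g,\mathbf e\rangle$.

In the frame of $x$, the matrix $\operatorname{Arw}(x)$ multiplies the three components by $\lambda_1,\lambda_2,(\lambda_1+\lambda_2)/2$. For interior $x$, let $W_x$ multiply them by $\lambda_1,\lambda_2,\sqrt{\lambda_1\lambda_2}$. Thus $W_x^2$ is the quadratic representation of $x$. Define

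$$\|h\|_x=|W_x^{-1}h|,\qquad \Phi(g)=\exp(\operatorname{Arw}(g)).$$

Note that $|g|\le\|g\circ x\|_x$ and $W_x=\Phi(\log x)$. Each $G=\Phi(g)$ is symmetric, maps $\mathcal Q$ onto itself, and satisfies the standard identities

$$(Gx)^{-1}=G^{-1}x^{-1},\qquad W_{Gx}^2=GW_x^2G,\qquad \|Gh\|_{Gx}=\|h\|_x. \tag{3}$$

If $x'$ is interior and $\theta=\|x'-x\|_x$, the eigenvalues of $W_x^{-1}x'$ lie in $[1-\theta,1+\theta]$. Hence (3) gives

$$(1-\theta)\|h\|_{x'}\le\|h\|_x\le(1+\theta)\|h\|_{x'}. \tag{4}$$

PROPOSITION 1 *Let $x$ be interior and $\beta=\|g\circ x\|_x$. Then $\|g\circ h\|_x\le\sqrt2\,\beta\|h\|_x$ for all $h$. If $\beta\le\frac12$, then $\|\Phi(g)x-x-g\circ x\|_x\le\beta^2$.*

**Proof:** It suffices to prove the first claim in one block. Put $u=W_x^{-1}(g\circ x)$, $v=W_x^{-1}h$ and $\vartheta=\lambda_1/(\lambda_1+\lambda_2)$. By (2),

$$W_x^{-1}(g\circ h)=(u-u^\perp)\circ v+\langle u^\perp,v^\perp\rangle\big((1-\vartheta)f_1+\vartheta f_2\big)+\big(\vartheta v_1+(1-\vartheta)v_2\big)u^\perp .$$

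The first term has norm at most $|u-u^\perp||v|$. The other two are orthogonal, and their sum has norm at most $|u^\perp||v|$. The total is at most $\sqrt2|u||v|$.

The second claim follows from $\sum_{j\ge2}(\sqrt2\beta)^{j-1}\beta/j!\le\beta^2$. ■

### 2.2 Geometric notions

The dual of (1) is

$$\max\ b^Ty\quad\text{s.t.}\quad A^Ty+z=c,\quad z\in\mathcal Q. \tag{5}$$

An *optimal solution* is a feasible triple $(x^*,y^*,z^*)$ with $x^{*T}z^*=0$. **We assume throughout that $A$ has full row rank and that an optimal solution exists.**

Such a solution is *strictly complementary* if $x^*+z^*$ is interior. Let $\mathcal F(v)$ be the span of $\{h\in\mathcal Q:h^Tv=0\}$. The solution is *nondegenerate* if $\mathcal F(z^*)\cap\ker A=\{0\}$ and $\mathcal F(x^*)\cap\operatorname{range}A^T=\{0\}$. These are the dual and primal conditions of [1], after taking orthogonal complements.

Choose any interior $x^0$ and any $\mu_0>0$, and set $z^0=\mu_0(x^0)^{-1}$. For $t\ge0$ put

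$$\nu=e^{-t},\quad \mu=\mu_0\nu,\quad b(t)=(1-\nu)b+\nu Ax^0,\quad c(t)=(1-\nu)c+\nu z^0 .$$

The *central path* $(x(t),y(t),z(t))$ is defined by

$$Ax=b(t),\qquad A^Ty+z=c(t),\qquad x\circ z=\mu\mathbf e,\qquad x,z\in\operatorname{int}\mathcal Q. \tag{6}$$

The point $(1-\nu)(x^*,y^*,z^*)+\nu(x^0,0,z^0)$ is strictly feasible for these data. So (6) has a unique solution, which is smooth in $t$ and semialgebraic in $\nu$. Dots denote derivatives in $t$. Constants in $O(\cdot)$ may depend on the data and the start, except in operation counts, where they are absolute.

For interior $x$, with $z=\mu x^{-1}$ and $W=W_x$, consider the system

$$A\Delta x=r_p,\qquad A^T\Delta y+\Delta z=r_d,\qquad \mu W^{-2}\Delta x+\Delta z=-\gamma z. \tag{7}$$

Let $P$ be the orthogonal projector onto $\ker(AW)$. If $A\xi=r_p$ and $r_d-\xi'\in\operatorname{range}A^T$, then the unique solution of (7) satisfies

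$$W^{-1}\Delta x=(I-P)W^{-1}\xi-P(\gamma\mathbf e+W\xi'/\mu). \tag{8}$$

We use two right-hand sides:

- the *corrector* has $\gamma=0$, $r_p=b(t)-Ax$, $r_d=c(t)-z$;
- the *predictor* has $\gamma=1$, $r_p=b-b(t)$, $r_d=c-c(t)$.

At $x=x(t)$ the predictor is the derivative of the path.

PROPOSITION 2 *Let $(x^*,y^*,z^*)$ be optimal, and take $\zeta\ge1$ with $\zeta x^0-x^*\in\mathcal Q$ and $\zeta z^0-z^*\in\mathcal Q$. Then the path is bounded, $x(t)^Tz^*+z(t)^Tx^*=O(\nu)$, and*
$$\|\dot x(t)\|_{x(t)}\le V\stackrel{\rm def}=14\zeta^2n.$$

**Proof:** On the path, $x-\nu x^0-(1-\nu)x^*$ is orthogonal to $z-\nu z^0-(1-\nu)z^*$. Hence

$$\nu(x^Tz^0+z^Tx^0)+(1-\nu)(x^Tz^*+z^Tx^*)=(1+\nu)n\mu+\nu(1-\nu)(x^{0T}z^*+z^{0T}x^*)\le3\zeta n\mu .$$

This gives the first two claims, and also $x^Tz^0+z^Tx^0\le3\zeta n\mu_0$.

Now apply (8) with $\xi=\nu(x^*-x^0)$ and $\xi'=\nu(z^*-z^0)$. For $h\in\mathcal Q$ we have $|W^{-1}h|\le2h^Tz/\mu$ and $|Wh|\le2h^Tx$. Therefore
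$$\|\dot x\|_x\le\sqrt{2n}+4\zeta(x^Tz^0+z^Tx^0)/\mu_0\le V.\qquad■$$

We use Puiseux's theorem in the following form (see [5]): a bounded semialgebraic function of small $\nu>0$ is a convergent power series in $\nu^{1/N}$ for some integer $N\ge1$.

Let $\lambda_{i1}\ge\lambda_{i2}$ be the eigenvalues of $x_i(t)$. Those of $z_i(t)$ are $\omega_{ij}=\mu/\lambda_{ij}$. Both are bounded, so

$$\lambda_{ij}=\Theta(\nu^{p_{ij}})\quad\text{with rational }0\le p_{i1}\le p_{i2}\le1 .$$

The frame $\frac12(1,\pm v_i(t))$ of $x_i(t)$ converges to a frame $f^*_{i1},f^*_{i2}=\frac12(1,\pm v_i^*)$. If $\bar x_i(t)=0$ for all large $t$, we take $v_i$ constant. Let $\rho$ be the least common denominator of the $p_{ij}$, and put

$$\alpha_i=\tfrac{p_{i2}-p_{i1}}2,\quad g_i^*=-p_{i1}f^*_{i1}-p_{i2}f^*_{i2},\quad D(t)=\Phi(tg^*),\quad \tilde x(t)=D(t)^{-1}x(t),\quad \sigma=\nu^{1/(2\rho)} .$$

PROPOSITION 3

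*(a) The function $\tilde x$ is analytic in $\sigma$ at $0$, and its limit $a$ is interior. The path is analytic in $\nu^{1/\rho}$ at $0$.*

*(b) $\rho\le6^n$.*

*(c) $\rho=1$ if and only if some optimal solution is strictly complementary. If some optimal solution is nondegenerate, then $\rho\le2$.*

**Proof:** (a) Consider one block. Proposition 2 gives $(\lambda_1-\lambda_2)\|\dot v\|=O(\sqrt{\lambda_1\lambda_2})$. If $\alpha>0$, integration yields $\|v-v^*\|=O(\nu^\alpha)$. This bound is trivial if $\alpha=0$.

In the limit frame, the three components of $x(t)$ are

$$O(\lambda_1),\qquad \lambda_2+\tfrac14(\lambda_1-\lambda_2)\|v-v^*\|^2,\qquad O(\lambda_1\|v-v^*\|).$$

They are therefore $O(\nu^{p_1})$, $O(\nu^{p_2})$ and $O(\nu^{p_1+\alpha})$. These powers are the factors by which $D$ acts, so $\tilde x$ is bounded. Its determinant $\nu^{-p_1-p_2}\lambda_1\lambda_2$ stays away from zero. Being semialgebraic, $\tilde x$ tends to an interior point $a$.

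Both $D$ and $\mu D^{-1}$ are polynomial in $\sigma$. Let $P_\sigma$ be the orthogonal projector onto $\ker(AD)$. Since $\tilde x^{-1}=Dz/\mu$,

$$(I-P_\sigma)\tilde x-P_\sigma\tilde x^{-1}=DA^T(AD^2A^T)^{-1}b(t)-P_\sigma Dc(t)/\mu .$$

The right side and $P_\sigma$ are rational in $\sigma$ and bounded as $\sigma\downarrow0$, so they are analytic at $0$. The Jacobian of the left side at $a$ is $I-P_0+P_0W_a^{-2}$. It is nonsingular, because a null vector $h$ satisfies $P_0h=h$ and $h^TW_a^{-2}h=0$. By the implicit function theorem $\tilde x$ is analytic in $\sigma$, and hence so is the path.

Replacing $\sigma$ by $-\sigma$ preserves $\nu$, and changes $D$ only by signs on the $\perp$ components. The continuation of the path to small $\sigma<0$ is therefore interior, and it solves (6). By uniqueness the path is even in $\sigma$.

(b) Let $K=\operatorname{Arw}(g^*)$, and let $\varphi$ be a polynomial with $\varphi(0)=\varphi(-1)=0$. The operators $\varphi(\frac d{dt})$ and $\varphi(-1-\frac d{dt})$ annihilate $b(t)$ and $c(t)$. So $\varphi(\frac d{dt})x$ is orthogonal to $\varphi(-1-\frac d{dt})z$. Substitute $x=D\tilde x$ and $z=\mu D^{-1}\tilde x^{-1}$, and divide by $\mu$. All $t$-derivatives of $\tilde x^{\pm1}$ tend to zero, so

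$$(\varphi(K)a)^T(\varphi(K)a^{-1})=0. \tag{9}$$

List the numbers $0$, $1$, $p_{ij}$ and $(p_{i1}+p_{i2})/2$. Regard each equality that holds between two entries as a linear equation for $p\in\mathbb R^{2n}$. Suppose $(q_{ij})$ solves the corresponding homogeneous system. Then we can choose $\varphi$ as above with

$$\varphi(-p_{ij})=q_{ij},\qquad \varphi\big(-\tfrac{p_{i1}+p_{i2}}2\big)=\tfrac{q_{i1}+q_{i2}}2 .$$

This gives $\varphi(K)=\operatorname{Arw}(q)$, where $q_i=q_{i1}f_{i1}^*+q_{i2}f_{i2}^*$. Now (9) reads $q^T\operatorname{Arw}(a)\operatorname{Arw}(a^{-1})q=0$. The two matrices commute and are positive definite, so $q=0$.

Thus the system has rank $2n$. After clearing halves it is integral, with coefficient rows of length at most $\sqrt6$. Cramer's rule and Hadamard's inequality give $\rho\le6^n$.

(c) If $\rho=1$, one member of each pair $\lambda_{ij},\omega_{ij}$ has a positive limit. So the limit of the path is strictly complementary. Conversely, if $x^*+z^*$ is interior, then $\min(\lambda_{ij},\omega_{ij})=O(x^Tz^*+z^Tx^*)=O(\nu)$, and so $p_{ij}\in\{0,1\}$.

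Now let the solution be nondegenerate. In any frame, a block of a point of $\mathcal Q$ satisfies $\|x^\perp\|^2\le x_1x_2$. Together with $x(t)^Tz^*=O(\nu)$, this puts $x(t)$ within $O(\sqrt\nu)$ of $\mathcal F(z^*)$. That subspace contains $x^*$, the matrix $A$ is injective on it, and $A(x(t)-x^*)=O(\nu)$. Hence $x(t)-x^*=O(\sqrt\nu)$, and likewise $z(t)-z^*=O(\sqrt\nu)$. So each of $p_{ij}$ and $1-p_{ij}$ is zero or at least $\frac12$. ■

The next statement is the reason our update works: the part of the generator that turns the frame decays faster than $\sqrt{\lambda_{i2}/\lambda_{i1}}$. Here and in Section 4, $\perp$ refers to the limit frame.

COROLLARY 1 *Define $g(t)$ by $g(t)\circ x(t)=\dot x(t)$. Then $g(t)$ is analytic in $\nu^{1/\rho}$ at $0$, with value $g^*$ there, and $g_i(t)^\perp=O(\nu^{\alpha_i}\sigma)$.*

**Proof:** We have $(g(t)-g^*)\circ x(t)=D\dot{\tilde x}$. By (3), the norm of this vector at $x(t)$ is $\|\dot{\tilde x}\|_{\tilde x}=O(\sigma)$. Thus $g(t)\to g^*$. Since $g(t)$ is meromorphic in $\nu^{1/\rho}$, it is analytic.

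By Proposition 1 and (3), the matrix $D^{-1}\operatorname{Arw}(g(t)-g^*)D$ is $O(\sigma)$ in the operator norm induced by $\|\cdot\|_{\tilde x}$. As $\tilde x\to a$, it is also $O(\sigma)$ in the Euclidean norm. By (2), it maps $f_{i1}^*$ to a vector whose $\perp$ component is $\frac12\nu^{-\alpha_i}g_i(t)^\perp$. ■

## 3 The Q method

Let $d_{1,2}=\frac12(1,\pm1,0)$ be the standard frame. As in [3], each block is stored as

$$x=Q(\lambda_1d_1+\lambda_2d_2),\qquad z=Q(\omega_1d_1+\omega_2d_2),$$

where $Q$ is orthogonal and fixes $\mathbf e$. We maintain $\lambda_j\omega_j=\mu$.

**The Newton system.** The last equation of (7) says that $\lambda_j\Delta\omega_j+\omega_j\Delta\lambda_j=-\gamma\mu$ and that, for some vector $\kappa$,

$$Q^T\Delta x=\sum_j\Delta\lambda_jd_j+\tfrac{\lambda_1+\lambda_2}2(0,0,\kappa),\qquad Q^T\Delta z=\sum_j\Delta\omega_jd_j-\tfrac{\omega_1+\omega_2}2(0,0,\kappa).$$

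The substitution $\kappa=\frac{\lambda_2-\lambda_1}{\lambda_1+\lambda_2}s$ gives the Newton system of [3], with its rotation variable $s$. That system loses $s$ when $\lambda_1=\lambda_2$, whereas ours remains nonsingular. With $H(x)=AW_x^2A^T$, it reduces to

$$H(x)\Delta y=\mu r_p+AW_x^2(r_d+\gamma z),\qquad \Delta x=W_x^2(A^T\Delta y-r_d-\gamma z)/\mu. \tag{10}$$

**The update.** The *generator* of $\Delta x$ is the vector $g$ with $g\circ x=\Delta x$. Explicitly, $Q^Tg=g_1d_1+g_2d_2+(0,0,\kappa)$ with $g_j=\Delta\lambda_j/\lambda_j$. A step of length $T$ leads to $\Phi(Tg)x$.

This step is a change of eigenvalues together with a plane rotation. Indeed, for $\kappa\neq0$ the span of $d_1,d_2,(0,0,\kappa)$ is a copy of the algebra of $2\times2$ symmetric matrices. The new $\lambda_1,\lambda_2$ are therefore the eigenvalues of

$$e^{TM/2}\begin{pmatrix}\lambda_1&0\\0&\lambda_2\end{pmatrix}e^{TM/2},\qquad M=\begin{pmatrix}g_1&\|\kappa\|\\ \|\kappa\|&g_2\end{pmatrix}.$$

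If $(\cos\psi,\sin\psi)$ is the first eigenvector, then $Q$ is multiplied on the right by the rotation through $2\psi$ from $(0,1,0)$ towards $(0,0,\kappa)$. If $\kappa=0$, then $Q$ is unchanged.

The additive update of [3] behaves differently. Without strict complementarity some exponent $p$ lies in $(0,1)$. On the path the predictor then has $\Delta\lambda/\lambda\to-p$ and $\Delta\omega/\omega\to p-1$. So an additive predictor step of length at most one leaves $\lambda\omega\ge(p(1-p)-o(1))\mu$.

**Centering.** Let $\delta(x,t)=\|\Delta x\|_x$, where $\Delta x$ is the exact corrector. Given $\hat x$ with $\delta=\delta(\hat x,t)\le0.01$ and an accuracy $0<\eta\le10^{-3}$, the procedure $\mathrm{Center}(\hat x,t,\eta)$ is as follows.

- Starting at $\hat x$, take $m$ corrector steps of length one, where $m\ge0$ is least with $(24\delta)^{2^m}\le\eta$.
- Return the final point $x$ and the generator $g$ of the predictor there.

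Each $\Delta x$ is computed with error at most $\eta$ in $\|\cdot\|_x$. This is done by iterative refinement of (10) from $\Delta y=0$, using only the Cholesky factor of $H(\hat x)$ (see Lemma 2).

**The algorithm.** The *basic* version omits Step 2, and the *accelerated* version includes it. Given $0<\epsilon<1$, start with $\hat x=x^0$ and $t=T=k=0$.

Repeat

1. Let $(x,g)=\mathrm{Center}(\hat x,t,\nu^2/1000)$. Set $x^k=x$, $z^k=\mu x^{-1}$ and $\nu_k=\nu$. Stop if $\nu\le\epsilon$.

2. Attempt the following, and go to Step 3 as soon as a requirement fails.
   - Find the least positive integer $r\le T$ such that every eigenvalue of $rg$ is within $1/t$ of an integer.
   - Put $J=2r-1$ and $t_j=t-r\log(1-j\nu)$ for $0\le j\le J$. Require $\delta(\hat x,t_j)\le0.01$ for all $j$.
   - Obtain generators $g^{(j)}$ from $\mathrm{Center}(\hat x,t_j,\nu^{J+2}/1000)$, and form
   $$\hat g=\sum_{j=0}^Jg^{(j)}\prod_{l\ne j}\frac{1-l\nu}{(j-l)\nu}.$$
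   - Require $\delta(\Phi(t\hat g)x,2t)\le0.01$. Accept this point, set $T=t$, and go to Step 4.

3. Set $T=\max(t,1)$ and halve it until $\delta(\Phi(Tg)x,t+T)\le0.01e^{-T/16}$. Accept $\Phi(Tg)x$.

4. Let $\hat x$ be the accepted point, $t\leftarrow t+T$, $k\leftarrow k+1$.

End

In Step 2 we have $r\le T\le t$, so $J\nu<2te^{-t}<1$ and the $t_j$ are defined. After the start, only the trial points require new factorizations. The multiplier is needed only for output, and we take $y^k$ to be the least squares solution of $A^Ty=c-z^k$.

THEOREM 1 *Suppose that $A$ has full row rank and that (1), (5) have an optimal solution with zero gap. Start from any interior $x^0$ and any $\mu_0>0$. Let $\zeta$ and $\rho\le6^n$ be as in Section 2.2, and let $L=1+\log(1/\epsilon)$.*

1. *Both versions stop within $O(\zeta^2nL)$ iterations and $O(\zeta^2nL\log(2\zeta nL))$ Newton systems. The iterates have $(x^k)^Tz^k=n\mu_0\nu_k$ and residuals $O(\nu_k)$. Without the stopping test they converge to an optimal solution.*

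*Let $R_k$ be the distance from $(x^k,z^k)$ to its limit.*

2. *In the basic version, for all large $k$,*
$$\nu_{k+1}\le\nu_k^{1+1/(4\rho)},\qquad R_{k+1}=O\big(R_k^{1+1/(4\rho)}\big),$$
*and an iteration solves $O(\log2\rho)$ Newton systems.*

3. *In the accelerated version, for all large $k$,*
$$\nu_{k+1}=\nu_k^2,\qquad R_{k+1}=O(R_k^2),$$
*and an iteration needs one Cholesky factorization and $O(\rho^3\log2\rho)$ triangular solves.*

By Proposition 3(c), the counts in parts 2 and 3 are absolute constants if *either* strict complementarity *or* nondegeneracy holds. In general our bound on the number of solves is exponential in $n$. We do not estimate the iteration at which the fast rates begin.

## 4 Convergence of the Q method

### 4.1 Global convergence

Write $d(x,t)=\|x(t)-x\|_x$.

LEMMA 1 *Let $d=d(x,t)$, $\delta=\delta(x,t)$ and $\eta\le10^{-3}$.*

*(a) If $d<1$, then $\delta\le d/(1-d)$. If $\delta\le0.01$, then $d\le3\delta$.*

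*(b) If $d\le0.03$, a corrector step computed with error at most $\eta$ gives $d(x^+,t)\le4d^2+2\eta$.*

*(c) If $d\le0.03$, a predictor computed with error at most $\eta$ satisfies $\|\Delta x-\dot x(t)\|_x\le4Vd+\eta$ and $|g-g(t)|\le6Vd+\eta$.*

*(d) For $T\ge0$, $\;1+d(x,t+T)\le(1+d)e^{VT}$.*

**Proof:** Put $W=W_x$ and $w=W^{-1}x(t)$. Then $d=|w-\mathbf e|$ and $Wz(t)/\mu=w^{-1}$.

(a) Let $u=W^{-1}\Delta x$ for the exact corrector, and let $v=w+w^{-1}-2\mathbf e$. Formula (8) with $\xi=x(t)-x$ and $\xi'=z(t)-z$ gives

$$w-\mathbf e-u=Pv,\qquad w^{-1}-\mathbf e+u=(I-P)v. \tag{11}$$

If $d<1$, then $|v|\le d^2/(1-d)$, which proves the first claim.

Let $S^2=\sum_j(w_j-1)^2/w_j$, summed over the eigenvalues of $w$. The two vectors in (11) are orthogonal, so

$$S^2=\langle u,w-w^{-1}\rangle-\delta^2\le\delta S\sqrt{S^2+4}.$$

For $\delta\le0.01$ this gives $S\le2.01\delta$. Since $d^2\le(1+d)S^2$, we get $d\le S+S^2\le3\delta$.

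(b) The computed direction has norm $\beta\le1.031d+\eta$. By (11) and Proposition 1,

$$\|x^+-x(t)\|_x\le\frac{d^2}{1-d}+\eta+\beta^2\le3.2d^2+1.01\eta .$$

Also $\|x^+-x\|_x\le\beta+\beta^2\le0.034$. Now apply (4).

(c) Use (8) with $\xi=\dot x$ and $\xi'=\dot z=-z(t)-\mu W_{x(t)}^{-2}\dot x$. Since $W_{x(t)}^2=WW_w^2W$, the exact predictor satisfies

$$W^{-1}(\Delta x-\dot x)=-P\big(\mathbf e-w^{-1}+(I-W_w^{-2})W^{-1}\dot x\big).$$

Its norm is at most $d/(1-d)+((1-d)^{-2}-1)(1+d)V\le4Vd$. For the computed predictor,

$$x\circ(g-g(t))=\Delta x-\dot x+g(t)\circ(x(t)-x).$$

By Proposition 1 at $x(t)$ and (4), the last term has $\|\cdot\|_x$-norm at most $2Vd$. The bound on $g$ follows.

(d) By (4), $\|\dot x(s)\|_x\le(1+d(x,s))V$. Apply Gronwall's inequality. ■

LEMMA 2 *The output of $\mathrm{Center}(\hat x,t,\eta)$ satisfies $d(x,t)\le4\eta$ and $|g-g(t)|\le25V\eta$. Let $\theta=\max(3\delta(\hat x,t),4\eta)$. In each of its Newton systems the error in $\Delta x$ starts at $O(e^t)$, and each refinement step multiplies it by at most $5\theta$.*

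**Proof:** By Lemma 1(a), (b) and induction, the $j$th point has
$$d\le\max\{(24\delta)^{2^j}/8,\ 4\eta\}\le\theta\le0.03.$$
With Lemma 1(c), this proves the first claim.

Compare the norms at $\hat x$ and at the current point $x$ with the norm at $x(t)$, using (4). The eigenvalues of $H(\hat x)^{-1}H(x)$ then lie between $(\frac{1-\theta}{1+\theta})^2$ and its reciprocal, hence in $[1-5\theta,1+5\theta]$. A refinement step adds $H(\hat x)^{-1}$ times the residual to $\Delta y$. It therefore contracts the $H(x)$-norm of the error by $5\theta$.

By (10), that norm times $\sqrt2/\mu$ is the error of $\Delta x$ in $\|\cdot\|_x$. The $H(\hat x)^{-1}$-norm of the residual determines it within a factor two, which supplies a stopping test.

Finally, $x$ and $z$ are bounded because $d\le0.03$. So the initial error is at most $\|\Delta x\|_x+|W_x(r_d+\gamma z)|/\mu=O(e^t)$. ■

**Proof of Theorem 1, part 1:** After Step 1 we have $d(x,t)\le0.004$, and $\|g\circ x\|_x\le1.03V$ by Lemma 1(c). Let $T\le1/(1000V)$ and $x^+=\Phi(Tg)x$. Proposition 1 and Lemma 1(d) give

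$$\|x^+-x\|_x\le0.0011,\qquad \|x(t+T)-x\|_x\le0.0051 .$$

By (4) and Lemma 1(a), $\delta(x^+,t+T)\le0.007$, so this $T$ passes the test of Step 3. Every accepted step therefore has $T\ge1/(2000V)$, and there are $O(VL)$ iterations.

Up to termination $t\le2L$, so Step 3 makes $O(\log(VL))$ trials. Each call of Center solves $O(\log2L)$ systems, since $\log(1/\eta)=O(L^2)$. Step 2 uses at most $2T$ nodes, where $T$ is the previous step length, hence $O(L)$ nodes in total. This gives the count of Newton systems.

By Lemma 2 and boundedness of the path, $(x^k,z^k)$ is within $O(\nu_k^2)$ of the corresponding path point. The residual bounds follow. So does convergence to the limit of the path, which is optimal by (6). ■

### 4.2 Local convergence

By Proposition 3(a), the distance from $(x(t),z(t))$ to its limit is $(C_0+o(1))\nu^\chi$ for some $C_0,\chi>0$. We have $\chi\le1$, because $x(t)^Tz(t)=n\mu_0\nu$ is at most a constant times this distance. The error $O(\nu_k^2)$ is thus negligible, and

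$$R_k=(C_0+o(1))\nu_k^\chi .$$

So it suffices to prove the rates for $\nu_k$.

LEMMA 3 *There is a constant $C$ with the following property. Let $d(x,t)\le\nu^2$ and $0<T\le t$, let $g$ be any vector, and put*

$$E=\sigma+t\max_i\big(|g_i-g_i^*|+e^{\alpha_i(t+T)}|g_i^\perp|\big).$$

*If $E\le1/C$, then $\delta(\Phi(Tg)x,t+T)\le CE$.*

**Proof:** For $t\le s\le t+T$ let $v(s)=D(s)^{-1}\Phi((s-t)g)x$. Then

$$\dot v(s)=D(s)^{-1}\operatorname{Arw}(g-g^*)D(s)\,v(s).$$

In block $i$, the matrix $\operatorname{Arw}(g_i-g_i^*-g_i^\perp)$ commutes with $D(s)$. By (2), $\operatorname{Arw}(g_i^\perp)$ only couples the $\perp$ component with the other two. Conjugation by $D(s)$ multiplies these couplings by $e^{\pm\alpha_is}$. So the coefficient matrix is $O(E/t)$.

By (3), (4) and Proposition 3(a), $v(t)=\tilde x(t)+O(\nu^2)=a+O(\sigma)$. Gronwall's inequality now gives $v(t+T)=a+O(E)$. Also $\tilde x(t+T)=a+O(\sigma)$. Since $a$ is interior, (3) yields

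$$d(\Phi(Tg)x,t+T)=\|\tilde x(t+T)-v(t+T)\|_{v(t+T)}=O(E).$$

Apply Lemma 1(a). ■

**Proof of Theorem 1, part 2:** By Lemma 2, Step 1 returns $g=g(t)+O(\nu^2)$. Let $T\le t/(2\rho)$. Corollary 1 and $\alpha_i\le\frac12$ give $g-g^*=O(\sigma)$ and

$$e^{\alpha_i(t+T)}|g_i^\perp|=O(e^{T/2}\sigma+e^t\nu^2)=O(e^{-t/(4\rho)}).$$

By Lemma 3, the trial point has $\delta=O(te^{-t/(4\rho)})$. The threshold in Step 3 is at least $0.01e^{-t/(32\rho)}$, so for large $t$ every such $T$ passes. Step 3 therefore accepts some $T\ge t/(4\rho)$ after $O(\log2\rho)$ trials. This is the stated rate.

In terms of the new value of $t$, the accepted step has $T\ge t/(5\rho)$. Hence

$$\delta(\hat x,t)=O(\nu^{1/(80\rho)}), \tag{12}$$

and the next call of Center takes $O(\log2\rho)$ corrector steps. ■

**Proof of Theorem 1, part 3:** The analysis of Step 3 just given applies to the accelerated version too, and Step 2 takes $T=t$. So the step lengths tend to infinity, and eventually $T\ge\rho$.

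The eigenvalues of $g$ are $-p_{ij}+O(\sigma)$. All $\rho p_{ij}$ are integers, while for $r<\rho$ some $rp_{ij}$ is at least $1/\rho$ from every integer. Hence Step 2 finds $r=\rho$ for large $t$.

Suppose that the tests at the nodes $t_j$ are passed. By Corollary 1, $g(s)=F(e^{-s/\rho})$ with $F$ analytic at $0$ and $F(0)=g^*$. The formula for $\hat g$ is Lagrange interpolation, evaluated at $0$, from the $2\rho$ nodes

$$e^{-t_j/\rho}=\nu^{1/\rho}(1-j\nu).$$

With exact data its error is of the order of the product of the nodes, which is $O(\nu^2)$. The data errors are $O(\nu^{J+2})$ by Lemma 2, and the weights are at most $\nu^{-J}$ in absolute value. So $\hat g=g^*+O(\nu^2)$.

Lemma 3 with $T=t$ now gives

$$\delta(\Phi(t\hat g)x,2t)=O(\sigma+te^t\nu^2)=O(\sigma).$$

For large $t$ this point is accepted, and it satisfies (12) at the new value of $t$.

Thus (12) holds in every late iteration, whichever step produced $\hat x$. Since $t_j-t=O(\nu)$, Lemma 1(a), (d) give $\delta(\hat x,t_j)=O(\nu^{1/(80\rho)})$. So the tests at the nodes are indeed passed. Hence Step 2 succeeds in every late iteration, and $\nu_{k+1}=\nu_k^2$.

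It remains to count the work. All $2\rho+1$ calls of Center, and the tests at the nodes, use the factor of $H(\hat x)$. The only new factorization is at the trial point, which becomes the next $\hat x$.

For large $t$, each call has $8\theta\le\nu^{1/(100\rho)}$ and $\eta\ge\nu^{2\rho+2}$. It therefore solves $O(\log2\rho)$ systems, each with $O(\rho^2)$ refinement steps by Lemma 2. The total is $O(\rho^3\log2\rho)$ triangular solves. ■
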